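\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{The Merger as Its Own Instrument:\\ Generic Identification of Demand, Costs, and Conduct}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Merger retrospectives use excluded demand and cost shifters to separate efficiencies from changes in conduct. We show that the merger itself can replace them. We study a smooth, invertible oligopoly model with any number of differentiated products, nonparametric Slutsky-symmetric demand, nonparametric costs with additive shocks, and unknown conduct matrices. A market's demand and cost shocks, which may be dependent, determine its outcome with and without the merger. Suppose a research design gives the distribution of prices and quantities, with and without the merger, in three groups of markets. For generic demand and generic shock densities on a common bounded support, these six distributions identify all price elasticities, marginal costs, and pre- and post-merger conduct on an observable overlap region. For one product, with linear marginal cost, constant conduct parameters, and a crossing condition, we list the demand curves for which identification fails. Linear and constant-elasticity demand are among them.
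\end{abstract}

\section{Introduction}

An antitrust agency that looks back at a merger wants to know why prices moved. A small price effect may mean that little changed, or that large cost savings were absorbed by softer competition. The two explanations have different lessons for the next merger.

\citet{ACC}, henceforth ACC, connect the two methods used to study this question. A quasi-experimental design measures the net price effect. A structural model splits that effect into efficiency and conduct, using excluded demand and cost shifters. The shifters are the weak point. ACC's Synthetic GMM tolerates invalid instruments in control markets but needs valid ones in the treated markets, and some first stages in their airline data are weak. Even with valid instruments, their linear model identifies only the change in conduct, so it cannot separate unilateral from coordinated effects without a second demand slope. They leave differentiated products as an open problem.

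We ask whether the shifters are needed at all. Suppose the design recovers the \emph{distribution} of prices and quantities that treated markets would have had without the merger. We show that this information can identify the structural model, with the merger as the only exogenous variation.

We use a smooth, invertible model with $J$ products and $2J$ shocks. Demand is nonparametric and nonseparable, with a symmetric Slutsky matrix. Marginal costs are unknown functions of quantities plus shocks. Conduct is an unknown matrix that may vary with quantities. The merger can change costs and conduct, but it leaves demand unchanged and brings no new unobservable. The shocks need not satisfy any orthogonality condition.

Our first step recovers the \emph{merger map}, which sends a market's outcome without the merger to its outcome with it. No market is seen in both states, so we use a predetermined characteristic that is correlated with the shocks. An invalid instrument can serve. If the shock densities are generic on a bounded support, a characteristic with three values is enough for any $J$ (Theorem \ref{thm:map}).

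Our second step is the main result (Theorem \ref{thm:main}). For generic demand, the merger map identifies the demand Jacobian, marginal costs, their slopes, and the conduct matrices before and after the merger. This holds at outcomes that occur in both regimes, apart from those that the map fixes or swaps. The reason is that an outcome in the overlap belongs to two markets, one that the merger brings there and one that it takes away. A false demand system must satisfy the pricing conditions of both, and it has only one free function with which to do so.

Finally, we describe the exceptions in ACC's setting of one product, linear marginal cost, and constant conduct parameters (Theorem \ref{thm:one}). Suppose that the merger map is known, that pass-through is positive, and that on each demand curve the price effect vanishes at one or more isolated points. Then demand is identified without genericity, and so is the split of the price effect into efficiency and market power, within the observed price range. The supply parameters are identified if and only if demand lies outside an explicit family. Both demand curves used by ACC belong to that family.

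Our paper contributes to the identification of oligopoly models. \citet{BH14} identify nonparametric demand from market data with instruments for all $2J$ prices and quantities, and show how to falsify models of conduct. \citet{BCHL} dispense with exogenous product characteristics but keep price instruments. \citet{Matzkin} and \citet{BH18} use a continuous shifter for each equation. Work on conduct takes demand as identified and relies on exogenous shifts or rotations \citep{Bresnahan,Lau,Nevo,MO}. \citet{MW} use a merger as one of several instruments in a parametric model with known pre-merger conduct. Methods without instruments restrict the dependence between shocks \citep{Rigobon,MM,Jiang} or use cost data \citep{Byrne}. We know of no earlier result that identifies nonparametric multiproduct demand, costs, and conduct from one binary supply event.

We borrow several ideas. \citet{EHN} show that the failure of identification in the linear hedonic model is not generic, and our message for mergers is similar. Iterating a map to a crossing point, as we do in Theorem \ref{thm:one}, is due to \citet{Torgovitsky} and \citet{DF}; see also \citet{Gunsilius}. Their models are triangular, whereas ours is simultaneous, and our main theorem needs no crossing. The merger map is a counterfactual mapping in the sense of \citet{VX}, and \citet{CE} use covariates to extend the reach of a binary instrument. Our genericity proofs combine jet transversality \citep{GG} with the classical device, going back to Hilbert, of comparing numbers of Taylor coefficients.

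\section{Demand, Supply, and Data}

A market has $J$ products, with prices $p\in\R^J$ and quantities $q\in\R^J$. We call $y=(p,q)$ its outcome. The regime is $r=1$ with the merger and $r=0$ without it. Markets differ in unobserved shocks $s=(\xi,\omega)$, where $\xi\in\R^J$ affects demand and $\omega\in\R^J$ affects costs. Throughout, smooth means $C^\infty$.

\paragraph{Demand.} Consumer surplus is an unknown function $V(p,\xi)$ on an open subset of $\R^{2J}$. In both regimes,
\begin{equation}\label{eq:demand}
q=D(p,\xi):=-\nabla_pV(p,\xi).
\end{equation}
We write $S=\partial D/\partial p$, which is symmetric, and $R=\partial D/\partial\xi$. This form covers logit, nested logit, and mixed logit with utility linear in price. It is no restriction when $J=1$.

\paragraph{Supply.} The vector of marginal costs is $C_r(q)+\Theta_r(\omega)$, where $\Theta_0$ is the identity. The functions $C_0$, $C_1$, and $\Theta_1$ are unknown. Thus efficiencies may depend on scale and on a market's own cost level. Prices satisfy
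\begin{equation}\label{eq:supply}
q+\bigl(\Lambda_r(q)\circ S\bigr)\bigl(p-C_r(q)-\Theta_r(\omega)\bigr)=0,
\end{equation}
where $\circ$ between matrices is the entrywise product. The entry $\Lambda_{r,jl}$ of the unknown conduct matrix is the weight on the margin of product $l$ in the pricing of product $j$. Bertrand competition, partial coordination, and a full cartel are special cases. For $J=1$, setting $\Lambda_r=1/\lambda_r$ gives ACC's pricing equation with conduct parameter $\lambda_r>0$. The markup is
\[
\mu_r(q,S):=-\bigl(\Lambda_r(q)\circ S\bigr)^{-1}q .
\]

\begin{assumption}[Regularity]\label{as:reg}
The shocks lie in an open set $\cS\subset\R^{2J}$ and have a positive density on it. The functions $V$, $C_r$, and $\Lambda_r$ are smooth, $\Theta_1$ is a diffeomorphism between open sets, and $D(p,\cdot)$ is one-to-one. The outcome in regime $r$ is $Y(r)=y_r(s)$, where $y_r$ is a smooth solution of \eqref{eq:demand}--\eqref{eq:supply}. At each such outcome, quantities, markups, and the diagonal of $\Lambda_r$ are positive, and $R$ and $\Lambda_r\circ S$ are invertible.
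\end{assumption}

An outcome reveals its shocks to someone who knows the model. Equation \eqref{eq:demand} gives $\xi$, and \eqref{eq:supply} gives
\begin{equation}\label{eq:omega}
\omega=\omega_r(p,q,S):=\Theta_r^{-1}\bigl(p-\mu_r(q,S)-C_r(q)\bigr).
\end{equation}
Both operations are smooth. Hence $y_r$ is a diffeomorphism from $\cS$ onto an open set $\cY_r$.

\paragraph{Data.} Let $X$ be a market characteristic that the merger does not affect. It may be correlated with both shocks, but it affects outcomes only through them. Examples are pre-merger prices and the shifters in ACC's linear model, which can be absorbed into $\xi$ and $\omega$. We condition on any observed variable that enters the model in another way.

\begin{assumption}[Research Design]\label{as:design}
For $r=0$ and $r=1$, the researcher knows $\cY_r$ and the distribution of $(X,Y(r))$ among treated markets.
\end{assumption}

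For $r=1$ this distribution is observed. For $r=0$ it comes from control markets, if they are comparable to treated markets given $X$, or from the pre-merger period, if the environment is stationary. As in \citet{AI}, the design must deliver a distribution. Parallel trends in means is not enough.

A \emph{structure} consists of the functions above and a distribution of $(X,s)$, satisfying Assumption \ref{as:reg}. An object is identified if it is the same in all structures that generate the data. Tildes mark the objects of a competing structure.

\begin{definition}[Genericity]
A property of a smooth function on an open subset of $\R^{2J}$ is \emph{generic} if there is a degree $d$, depending only on $J$, such that for every smooth $h^0$ the property holds for $h^0+\pi$, for Lebesgue-almost every polynomial $\pi$ of degree at most $d$. Several functions receive separate polynomials, and log densities are renormalized.
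\end{definition}

This is prevalence in the sense of \citet{HSY}. We impose it on the true structure only, and never on its competitors. On compact domains the inequalities and invertibility conditions in Assumption \ref{as:reg} survive small perturbations, so genericity is compatible with regularity.

\section{First Step: From Distributions to the Merger Map}

Define the \emph{merger map} by
\[
T:=y_1\circ y_0^{-1}:\cY_0\to\cY_1,\qquad\text{so that } Y(1)=T(Y(0)).
\]
Many maps carry the distribution of $Y(0)$ to that of $Y(1)$. With $2J$ outcomes there is no ranking of markets that selects one of them. The true map, however, must also do so conditional on each value of $X$.

\begin{theorem}[Merger Map]\label{thm:map}
Under Assumptions \ref{as:reg} and \ref{as:design}, $T$ is identified in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item Distinct values of $s$ give distinct conditional distributions of $X$.
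\item The set $\cS$ is bounded, $X$ takes three values, and the three conditional log densities of $s$ are smooth on $\cS$ and generic.
\end{enumerate}
In (ii), $V$ is arbitrary. The exceptional set may depend on $V$, but not on costs or conduct.
\end{theorem}

The proof is in Appendix \ref{app:first}. Case (i) is constructive: $T(y)$ is the post-merger outcome at which $X$ has the same conditional distribution as at the no-merger outcome $y$. It applies, for example, when $X$ is the last pre-merger outcome and the shocks follow a stationary Gaussian autoregression with nonsingular coefficient and innovation covariance matrices.

Case (ii) needs no panel. The groups could be short, medium, and long routes. A false merger map must satisfy one change-of-variables equation for each group. Near a given market, its only freedom in $2J$ variables is the surplus function at the initial outcome and at the final outcome. There are three equations and two unknown functions.

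\section{Second Step: From the Merger Map to Demand and Supply}

\subsection{Identification}

Define the \emph{overlap region}
\[
\cO:=\{y\in\cY_0\cap\cY_1:\ T(y)\neq T^{-1}(y)\}.
\]
It consists of the outcomes seen in both regimes for which $T^{-1}(y)$, $y$, and $T(y)$ are distinct. Let $\cY_0^*:=\cO\cup T^{-1}(\cO)$ and $\cY_1^*:=\cO\cup T(\cO)$. These open sets contain the two potential outcomes of every market that has at least one of them in $\cO$. They are known once $T$ is known.

\begin{theorem}[Demand, Costs, and Conduct]\label{thm:main}
For generic $V$, the following holds for all costs, conduct matrices, and shock distributions that satisfy Assumption \ref{as:reg}. For $r=0,1$ and every $(p,q)\in\cY_r^*$, all structures with the same merger map have
\begin{enumerate}[label=(\roman*)]
\item the same demand Jacobian $S$;
\item the same markups and marginal costs;
\item the same conduct matrix $\Lambda_r(q)$ and cost slopes $\partial C_r(q)/\partial q$.
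\end{enumerate}
These objects are therefore identified under either case of Theorem \ref{thm:map}.
\end{theorem}

The proof is in Appendix \ref{app:second}. To see the idea, note that the merger moves each market along its own demand surface. A conjecture about demand near $y\in\cO$ is therefore carried by $T$ into a conjecture near $T(y)$, and by $T^{-1}$ into one near $T^{-1}(y)$. Each conjecture implies markups, and hence cost shocks. The cost shocks implied at $y$ and $T(y)$ must agree, because they belong to the same market. So must those at $T^{-1}(y)$ and $y$.

This gives at least two restrictions on one function of $2J$ variables. Costs and conduct cannot make up the difference, because they are functions of only $J$ variables. Counting alone is not a proof, since the truth satisfies every restriction. The work lies in showing that both restrictions bind on \emph{every} false conjecture. This follows from the pricing equation and the positivity of sales and markups.

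\subsection{Implications for Merger Retrospectives}

Theorem \ref{thm:main} gives derivatives on open sets, and these can be integrated. A market's demand function is identified along any path on its demand surface that starts at one of its outcomes and stays in $\cY_0^*\cup\cY_1^*$. Its marginal cost curve in regime $r$ is identified in the same way, along paths of quantities that occur in $\cY_r^*$. Where both cost curves are known, their difference is that market's efficiency gain.

When the supply side is the multiproduct version of ACC's, any amount of overlap is enough.

\begin{corollary}\label{cor:par}
Suppose it is known that $\Lambda_0$ and $\Lambda_1$ are constant and that marginal cost is $\Gamma q+\theta r+\omega$. Suppose that $V$ is generic, that either case of Theorem \ref{thm:map} applies, and that $\cO\neq\emptyset$. Then $\Lambda_0$, $\Lambda_1$, the matrix $\Gamma$, and the vector $\theta$ are identified.
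\end{corollary}

Indeed, part (iii) gives $\Lambda_0$, $\Lambda_1$, and $\Gamma$. Part (ii) gives the change in marginal cost between $y$ and $T(y)$, and hence $\theta$.

The corollary identifies the levels of conduct. One can therefore compare $\Lambda_1$ with the matrix obtained from $\Lambda_0$ by combining the merging firms and changing nothing else. The latter describes the unilateral effect, and any remaining difference is a coordinated effect. Rivals' costs need not be assumed unchanged, since every entry of $\theta$ is identified.

Some restriction on costs is necessary. Suppose marginal cost could be any function of $(q,\omega)$, and that $(q,\omega)$ are coordinates on $\cS$ in each regime. Then any other admissible conduct matrix would fit the data: define marginal cost as price minus the new markup, written in those coordinates.

\section{A Homogeneous Product}

A generic result does not say whether a particular demand system is identified. We now answer that question in ACC's setting. Let $J=1$, and let $m:=-q/S$ be the monopoly markup. We consider structures in which
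\begin{equation}\label{eq:one}
p=\lambda_r m+\gamma q+\theta r+\omega,\qquad \lambda_0,\lambda_1>0,
\end{equation}
and pass-through $\partial p/\partial\omega$ is positive in both regimes. Let $\Delta\lambda:=\lambda_1-\lambda_0$, and write $Y(r)=(P(r),Q(r))$.

A \emph{conduct-only price} $P^\circ$ solves $p=\lambda_1m+\gamma q+\omega$ on the market's demand curve. As in ACC, the price effect is the sum of a market-power component $P^\circ-P(0)$ and an efficiency component $P(1)-P^\circ$.

\subsection{Linear Demand}

Suppose demand is known to be $q=\xi+\alpha p$. Then $(1+\lambda_r-\alpha\gamma)Q(r)=\xi+\alpha(\omega+\theta r)$, and so
\[
Q(1)=\rho\,Q(0)+\alpha\,\bigl(P(1)-P^\circ\bigr),\qquad \rho=\frac{1+\lambda_0-\alpha\gamma}{1+\lambda_1-\alpha\gamma}>0,
\]
where $P(1)-P^\circ=\theta/(1+\lambda_1-\alpha\gamma)$ is constant. A change in conduct rescales quantities, while an efficiency shifts them. If variances are finite and the mean price effect is nonzero, then
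\[
\alpha=\frac{\E Q(1)-\E Q(0)}{\E P(1)-\E P(0)},\qquad
\rho=\frac{\operatorname{sd}Q(1)}{\operatorname{sd}Q(0)},\qquad
P(1)-P^\circ=\frac{\E Q(1)-\rho\,\E Q(0)}{\alpha}.
\]
In this model, ACC's decomposition follows from the merger's effects on two means and one variance.

\subsection{Nonparametric Demand}

\begin{assumption}[Crossing]\label{as:cross}
For each $\xi$ that occurs, $\{\omega:(\xi,\omega)\in\cS\}$ is an interval. Its subset on which $P(1)=P(0)$ is nonempty and at most countable.
\end{assumption}

Crossing requires the cost and conduct changes to pull in opposite directions, and to cancel somewhere on each demand curve. ACC's estimates for Southwest--AirTran have these opposite signs.

\begin{theorem}[Exact Conditions]\label{thm:one}
Consider structures of the form \eqref{eq:one} with positive pass-through. Suppose that Assumptions \ref{as:reg} and \ref{as:cross} hold and that $T$ is identified.
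\begin{enumerate}[label=(\roman*)]
\item Each demand curve is identified over the range of prices that occur on it.
\item The pair $(\theta,\Delta\lambda)$ is identified up to a common positive factor. Each market's conduct-only prices within that range are identified, and so are the corresponding efficiency and market-power components.
\item The vector $(\lambda_0,\lambda_1,\gamma,\theta)$ fails to be identified if and only if inverse demand on those ranges has one of the forms
\[
a(\xi)+b(\xi)q^{\sigma}+\delta q,\qquad a(\xi)+b(\xi)\log q+\delta q,\qquad a(\xi)+b(\xi)q+\delta q\log q,
\]
with $\sigma$ and $\delta$ common to all markets.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:one}. With $\delta=0$, the exceptions are the constant pass-through demands of \citet{BP}. They include linear and constant-elasticity demand. Logit demand, whose inverse is affine in $\log q-\log(1-q)$, is not an exception. Thus the two demand curves that make the DiD equation most convenient are among the few for which, under these conditions, the merger does not reveal the level of conduct.

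\section{Conclusion}

A merger moves many different markets along their demand curves, and firms satisfy their pricing conditions at both ends of each move. We have shown that, generically and on the overlap region, these restrictions identify demand, costs, and conduct without excluded shifters. The ability to separate efficiency from market power can therefore come from the research design, provided the design recovers distributions.

The results have three limits. First, the shocks must determine the outcome in both regimes, which excludes an additional unobserved shock to efficiency or conduct. Second, for $J\geq2$ we do not list the exceptional demand systems, and a given parametric model may be one of them. Third, the generic proofs use derivatives of high order and do not supply an estimator. How precisely these objects can be estimated from a few treated markets remains open.

\appendix
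\numberwithin{equation}{section}
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Counting Equations and Unknowns}

For a function $f$ of $2J$ variables, the \emph{jet} $j^kf(z)$ is the list of its derivatives of order at most $k$ at $z$. It has $n_k:=\binom{2J+k}{2J}$ entries. We call $C_r,\Lambda_r,\Theta_r$ and their counterparts in a competing structure the \emph{supply functions}.

\paragraph{Taylor coefficients.} The equations below are built from $V$, $\wt V$, and the supply functions by arithmetic, differentiation, composition, and local inversion. By the chain rule and the inverse function theorem, the Taylor coefficients of the result are rational functions of the Taylor coefficients of the ingredients and of the points at which they are expanded. These rational functions depend on the formula alone, and are the same for all structures.

Each supply function has $J$ arguments. It will be expanded at no more than three points, to order at most $k+4$. Hence there is a constant $c$, depending only on $J$, such that the supply coefficients and all expansion points amount to at most $c(k+1)^J$ numbers. Since $n_k$ is a polynomial in $k$ of degree $2J$, we can fix $k$ so large that
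\begin{equation}\label{eq:count}
\nu\, n_k>(\nu-1)\,n_{k+4}+c(k+1)^J\qquad\text{for }\nu=1,2,3.
\end{equation}

Set $d=3(k+5)$. Polynomials of degree at most $d$ take arbitrary $(k+4)$-jets at any three distinct points $z_1,z_2,z_3$. To see this, let $\ell_i$ be an affine function that vanishes at $z_i$ but not at $z_1$. Multiplying $(\ell_2\ell_3)^{k+5}$ by polynomials of degree at most $k+4$ gives any jet at $z_1$ and zero jets at the other two points. Then permute the points and add.

\begin{lemma}\label{lem:null}
Let $\Psi(\pi,a)$ be a smooth map from an open subset of $\R^E\times\R^A$ to $\R^N$, with $N>A$. For almost every $\pi$, there is no $a$ such that $\Psi(\pi,a)=0$ and $\partial_\pi\Psi(\pi,a)$ is onto.
\end{lemma}

\begin{proof}
By the implicit function theorem, the set of such pairs is a submanifold of dimension $E+A-N<E$. Its projection on $\R^E$ is a null set.
\end{proof}

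Write $z=(p,\xi)$ and $u_V(z):=(z,j^3V(z))$. Let $F(u)$ be a smooth scalar function on an open set of such lists, and let $u_\beta$ be the coordinate that holds $\partial^\beta V$. The linearization of $F$ at $V$ is
\[
L\phi:=\sum_{|\beta|\leq3}\frac{\partial F}{\partial u_\beta}(u_V(\cdot))\,\partial^\beta\phi .
\]
We call $V$ a \emph{nondegenerate solution of $F$ at $z$} if $F\circ u_V=0$ near $z$ and the map $\phi\mapsto j^k(L\phi)(z)$ is onto $\R^{n_k}$. This map depends on $\phi$ only through $j^{k+3}\phi(z)$.

\begin{lemma}\label{lem:lin}
Suppose $F\circ u_V=0$ near $z'$ and $dF\neq0$ at $u_V(z')$. Then every neighborhood of $z'$ contains a nonempty open set of points at which $V$ is a nondegenerate solution of $F$.
\end{lemma}

\begin{proof}
If all coefficients of $L$ vanished at $z'$, differentiating $F\circ u_V=0$ would give $\partial_zF=0$ there too, contrary to $dF\neq0$. In a small neighborhood of $z'$, let $\ell$ be the highest order with a coefficient that is not identically zero. Take any $z$ in the open set where a coefficient of order $\ell$ is nonzero, and move $z$ to the origin.

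Let $L_0$ be the part of $L$ of order $\ell$, with coefficients frozen at the origin. It maps homogeneous polynomials of degree $i+\ell$ onto those of degree $i$. Indeed, under the inner product $\langle f,g\rangle=(f(\partial)g)(0)$, its adjoint is multiplication by a nonzero polynomial, which is injective. If $\phi$ is homogeneous of degree $i+\ell$, then $L\phi-L_0\phi$ has no Taylor terms of degree $i$ or less. We can therefore match any $k$-jet one degree at a time, for $i=0,\dots,k$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\nu\in\{1,2\}$. Let $a$ be a vector of at most $(\nu-1)n_{k+4}+c(k+1)^J$ parameters that includes points $z_0,\dots,z_\nu$. Fix polynomials $P_1,\dots,P_\nu$ in $u$ whose coefficients are rational functions of $a$ and $j^{k+4}V(z_0)$. For generic $V$, there is no $a$ at which these coefficients are defined, the points are distinct, and the following holds for each $i=1,\dots,\nu$: $P_i$ is the Taylor polynomial of order $k+1$, at $u_V(z_i)$, of some $F_i$ of which $V$ is a nondegenerate solution at $z_i$.
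\end{lemma}

\begin{proof}
Fix $V^0$, put $V=V^0+\pi$, and define
\[
\Psi(\pi,a):=\bigl(j^k(P_i\circ u_V)(z_i)\bigr)_{i=1}^{\nu}\in\R^{\nu n_k}.
\]
This map is smooth on the open set where it is defined. Suppose $a$ has the stated properties. Then $\Psi(\pi,a)=0$, since $P_i$ and $F_i$ agree to order $k+1$.

Move $\pi$ in a direction $\phi$ with $j^{k+4}\phi(z_0)=0$, holding $a$ fixed. This leaves each $P_i$ unchanged. The first derivatives of $P_i$ and $F_i$ agree to order $k$, so the derivative of $\Psi$ in this direction is $(j^k(L_i\phi)(z_i))_i$. The jets of $\phi$ at $z_1,\dots,z_\nu$ can be chosen freely. By nondegeneracy, $\partial_\pi\Psi$ is onto. By \eqref{eq:count} and Lemma \ref{lem:null}, $\pi$ lies in a null set.
\end{proof}

\section{Proof for the First Step}\label{app:first}

\begin{proof}[Proof of Theorem \ref{thm:map}]
Take a competing structure that generates the same data, and define
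\[
\Phi:=y_1^{-1}\circ\wt y_1\circ\wt y_0^{-1}\circ y_0 .
\]
This is a diffeomorphism of $\cS$, and $\wt T=T$ if and only if $\Phi$ is the identity. The pair $(X,\wt T(Y(0)))$ has the distribution of $(X,Y(1))$, because this is true in the competing structure and both distributions are determined by the data. Applying $y_1^{-1}$ shows that $(X,\Phi(s))$ has the distribution of $(X,s)$.

(i) Since $\Phi$ is invertible, the conditional distribution of $X$ is the same at $s$ and at $\Phi(s)$, for almost every $s$. Hence $\Phi(s)=s$ almost everywhere, and everywhere by continuity.

(ii) Let the conditional densities be proportional to $\exp(l_x)$, where $l_x=l_x^0+\pi_x$ for $x=1,2,3$. The change-of-variables formula gives
\begin{equation}\label{eq:cov}
l_x-l_x\circ\Phi-\log|\det \partial\Phi|=0\quad\text{on }\cS,\qquad x=1,2,3.
\end{equation}
Suppose $\Phi(s)\neq s$ for some $s$. The maps $y_r^{-1}$ and $\wt y_r^{-1}$ are given by \eqref{eq:demand} and \eqref{eq:omega}, which involve two derivatives of surplus. So the Taylor polynomial $P$ of $\Phi$ at $s$, of order $k+1$, is a rational function of the expansion points, the supply coefficients, the $(k+3)$-jets of $V$ at two points, and those of $\wt V$ at two points.

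The function $V$ is fixed, so its jets are smooth functions of the points. Collect everything else, including $s$ and $\Phi(s)$, in a vector $a$. It has at most $2n_{k+4}+c(k+1)^J$ entries. Let $\Psi(\pi_1,\pi_2,\pi_3,a)\in\R^{3n_k}$ list the $k$-jets at $s$ of the left sides of \eqref{eq:cov}, with $P$ in place of $\Phi$. This smooth map does not depend on the competing structure or on the true supply functions, except through $a$.

At the actual configuration, $\Psi=0$. Moving $\pi_x$ by a polynomial with zero $k$-jet at $\Phi(s)$ changes block $x$ of $\Psi$ by that polynomial's $k$-jet at $s$, which is arbitrary. Thus $\partial_\pi\Psi$ is onto. By \eqref{eq:count} with $\nu=3$ and Lemma \ref{lem:null}, $(\pi_1,\pi_2,\pi_3)$ lies in a null set.
\end{proof}

\section{Proof for the Second Step}\label{app:second}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take a competing structure with $\wt T=T$. Then
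\begin{equation}\label{eq:G}
(g,h):=\wt y_0^{-1}\circ y_0=\wt y_1^{-1}\circ y_1 .
\end{equation}
Here $g(s)$ and $h(s)$ are the demand and cost shocks that the competing structure assigns to the market with true shocks $s$. They can be computed from either regime.

Let $z_r(s)=(p,\xi)$ consist of the price in regime $r$ and the true demand shock. The map $z_r$ is a diffeomorphism onto an open set. Since $D(p,\cdot)$ is one-to-one, an outcome corresponds to a single point $(p,\xi)$, whichever regime produces it. In the same way, it corresponds to a single point $(p,\wt\xi)$.

Up to sign, the coordinates of $u$ include $p$, $\xi$, $q$, $S$, $R$, and the symmetric matrices $K_l=\partial S/\partial\xi_l$. We regard $\omega_r$ in \eqref{eq:omega} as a function of $u$. Let $A(u)$ and $B(u)$ be its total derivatives with respect to $p$ and $\xi$. At equilibrium points $A$ is invertible, because $(p,\xi)\mapsto(\xi,\omega_r)$ is the inverse of $z_r$. The matrix $A$ does not involve $R$ or the $K_l$, while
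\begin{equation}\label{eq:B}
Be_l=(\partial_q\omega_r)Re_l+\partial_S\omega_r[K_l],
\end{equation}
where $e_l$ is the $l$th unit vector. For a symmetric matrix $E$,
\begin{equation}\label{eq:dmu}
\partial_S\mu_r[E]=-(\Lambda_r\circ S)^{-1}(\Lambda_r\circ E)\mu_r .
\end{equation}
For diagonal $E$, the vector $(\Lambda_r\circ E)\mu_r$ has entries $\Lambda_{r,jj}E_{jj}\mu_{r,j}$, which can take any values. Hence $\partial_S\mu_r$ and $\partial_S\omega_r$ are onto $\R^J$.

\medskip\noindent\emph{Step 1: The competing structure imposes a differential equation on $V$.}
On $z_r(\cS)$ we have $\wt D(p,g(\xi,\omega_r))=D(p,\xi)$. Differentiating in $\xi$ and in $p$ gives
\[
\wt R\,(g_\xi+g_\omega B)=R,\qquad \wt S+\wt R\,g_\omega A=S .
\]
So $g_\xi+g_\omega B$ is invertible, and
\begin{equation}\label{eq:Stilde}
\wt S=S-RZ,\qquad Z:=(g_\xi+g_\omega B)^{-1}g_\omega A .
\end{equation}
In particular, for either $r$,
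\begin{equation}\label{eq:iff}
\wt S=S\text{ at }y_r(s)\quad\Longleftrightarrow\quad g_\omega(s)=0 .
\end{equation}

Evaluate $h$, $g_\xi$, and $g_\omega$ at $(\xi,\omega_r(u))$, so that they and $Z$ are functions of $u$. The competing markup is $b(u):=p-\wt C_r(q)-\wt\Theta_r(h)$. Let $w_j(u)$ be the vector with entries $\wt\Lambda_{r,jl}(q)\,b_l(u)$, $l=1,\dots,J$. Since $\wt S$ is symmetric, row $j$ of the competing pricing equation says that $F_{r,j}\circ u_V=0$ on $z_r(\cS)$, where
\begin{equation}\label{eq:F}
F_{r,j}(u):=q_j+w_j(u)^\top\bigl(S-RZ(u)\bigr)e_j .
\end{equation}

\medskip\noindent\emph{Step 2: The equation binds whenever the competing demand is wrong.}
Suppose $g_\omega(s)\neq0$, and consider the point $u_V(z_r(s))$. Since $A$ is invertible, $Z\neq0$, so $Ze_j\neq0$ for some $j$. Also $w_j\neq0$, because $F_{r,j}=0$ and $q_j>0$.

Move $R$ in any direction $\dot R$. By \eqref{eq:B} and the surjectivity of $\partial_S\omega_r$, we can move the $K_l$ at the same time so that $B$ stays fixed. Hold all other coordinates fixed. Then $\omega_r$, $A$, $Z$, and $w_j$ do not change, and the derivative of $F_{r,j}$ is $-w_j^\top\dot R Ze_j$. This is nonzero for $\dot R=w_j(Ze_j)^\top$. Hence $dF_{r,j}\neq0$.

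\medskip\noindent\emph{Step 3: Demand.}
Suppose $\wt S\neq S$ at a point of $\cO$, and hence on an open subset of $\cO$. For $y$ in this subset, let $s^+=y_0^{-1}(y)$ and $s^-=y_1^{-1}(y)$, and define
\[
z^0:=z_0(s^+)=z_1(s^-),\qquad z^+:=z_1(s^+),\qquad z^-:=z_0(s^-).
\]
These points correspond to $y$, $T(y)$, and $T^{-1}(y)$, so they are distinct. By \eqref{eq:iff}, $g_\omega\neq0$ at both $s^+$ and $s^-$.

The maps $y\mapsto z^\pm$ are local diffeomorphisms. Apply Step 2 and Lemma \ref{lem:lin} first at $z^+$, and then at $z^-$ within the resulting open set of outcomes. This gives an outcome $y$ and indices $j,j'$ such that $V$ is a nondegenerate solution of $F_{1,j}$ at $z^+$ and of $F_{0,j'}$ at $z^-$.

The function $F_{1,j}$ is built from supply functions and from $(g,h)$ near $s^+$. We compute $(g,h)$ there from regime $0$ in \eqref{eq:G}. The function $F_{0,j'}$ is built from supply functions and from $(g,h)$ near $s^-$, which we compute from regime $1$. \emph{Both computations take place near the same outcome $y$.} They use $V$ only near $z^0$, and $\wt V$ only near the single point that corresponds to $y$.

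The Taylor polynomials of order $k+1$ of the two equations require $(g,h)$ to order $k+2$, and hence $V$ and $\wt V$ to order $k+4$. They are therefore rational in $j^{k+4}V(z^0)$ and in at most $n_{k+4}+c(k+1)^J$ other numbers. These are one jet of $\wt V$, the supply coefficients, and the expansion points, which include $u_V(z^\pm)$. Lemma \ref{lem:key} with $\nu=2$, applied to each of the finitely many pairs $(j,j')$, excludes this configuration for generic $V$.

Thus $\wt S=S$ on $\cO$. By \eqref{eq:iff}, $g_\omega=0$ on the open set $\cS^*:=y_0^{-1}(\cO)\cup y_1^{-1}(\cO)$. Since $y_r(\cS^*)=\cY_r^*$, a second use of \eqref{eq:iff} proves (i).

\medskip\noindent\emph{Step 4: Supply.}
Fix $r$ and define
\[
\Delta(q,S):=\mu_r(q,S)+C_r(q)-\wt\mu_r(q,S)-\wt C_r(q).
\]
By (i), the competing structure computes its markups from the true $S$ at both outcomes of every market in $\cS^*$. Comparing \eqref{eq:omega} in the two structures shows that $H\circ u_V=0$ on $z_r(\cS^*)$, where
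\[
H(u):=\Delta(q,S)+\Theta_r(\omega_r(u))-\wt\Theta_r\bigl(h(\xi,\omega_r(u))\bigr).
\]
Suppose $d\Delta\neq0$ at the pair $(q,S)$ of some outcome in $\cY_r^*$. Any change in $(q,S)$ can be offset by a change in $p$ that keeps $\omega_r$ fixed, and in such a direction $dH=d\Delta$. So some component $H_j$ has a nonzero differential. By Lemma \ref{lem:lin}, $V$ is a nondegenerate solution of $H_j$ at $z_r(s)$ for some $s\in\cS^*$.

Compute $h$ near $s$ from the other regime. By (i), it equals $\wt\omega_{1-r}(p,q,S)$ evaluated at $y_{1-r}(\cdot)$. This uses only the supply functions and $V$ near $z_{1-r}(s)$, and no jet of $\wt V$. Moreover $z_{1-r}(s)\neq z_r(s)$, because $s\in\cS^*$. Lemma \ref{lem:key} with $\nu=1$, applied to each pair $(r,j)$, excludes this for generic $V$. Hence $d\Delta=0$ at every outcome in $\cY_r^*$.

\medskip\noindent\emph{Step 5: Markups, conduct, and cost slopes.}
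Fix such an outcome and drop the subscript $r$. By Step 4, $\partial_S\mu[E]=\partial_S\wt\mu[E]$ for every symmetric $E$. Taking $E=S$ in \eqref{eq:dmu} gives $\mu=\wt\mu$, which proves (ii).

Put $M:=(\wt\Lambda\circ S)(\Lambda\circ S)^{-1}$. Equation \eqref{eq:dmu} now gives
\[
M(\Lambda\circ E)\mu=(\wt\Lambda\circ E)\mu\qquad\text{for every symmetric }E .
\]
The choices $E=e_je_j^\top$ show that $M$ is diagonal. The choice $E=S$ gives $Mq=q$, so $M$ is the identity because $q>0$. Row $j$ with $E=e_je_l^\top+e_le_j^\top$ then gives $\Lambda_{jl}\mu_l=\wt\Lambda_{jl}\mu_l$. Hence $\Lambda(q)=\wt\Lambda(q)$.

The quantities that occur in $\cY_r^*$ form an open set. On it, $\mu$ and $\wt\mu$ are therefore the same function of $(q,S)$, and $\partial_q\Delta=0$ reduces to $\partial C/\partial q=\partial\wt C/\partial q$. This proves (iii).

In Steps 3 and 4, the Taylor coefficients of the true supply functions were among the free parameters, and the distribution of shocks played no role. The exceptional set is therefore the same for all of them.
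\end{proof}

\section{Proof for a Homogeneous Product}\label{app:one}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Fix a true demand curve and parameterize it by price. Let $I_r$ be the interval of prices that occur on it in regime $r$. The merger map restricts to an increasing homeomorphism $\tau:I_0\to I_1$, whose set of fixed points is nonempty and at most countable. In particular, $I:=I_0\cup I_1$ is an interval.

We first show that \emph{a continuous function $f$ on $I$ with $f\circ\tau=f$ on $I_0$ is constant}. Let $p\in I_0$ not be fixed, and let $p^*$ be the nearest fixed point on a side that has one. Between $p^*$ and $p$, the difference $\tau(x)-x$ keeps one sign. So either the forward or the backward iterates of $p$ stay in that segment and converge monotonically to $p^*$. Hence $f(p)=f(p^*)$. It follows that $f(I)=f(I_0)$ is countable. It is also connected, so it is a single point.

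(i) Along the true curve, the demand shock of a competing structure is continuous and unchanged by $\tau$. It is therefore constant, and the two demand curves coincide on $I$. In particular, the two structures have the same $m$.

(ii) Define $U:=p-\gamma q-\lambda_1m$ along the curve, and define $\wt U$ likewise. By \eqref{eq:one},
\[
U\circ\tau-U=\theta+\Delta\lambda\,m,\qquad \wt U\circ\tau-\wt U=\wt\theta+\Delta\wt\lambda\,m\qquad\text{on }I_0 .
\]
Let $m^*$ be the value of $m$ at a fixed point. Then $\theta=-\Delta\lambda\,m^*$ and $\wt\theta=-\Delta\wt\lambda\,m^*$. On $I_1$ we have $U=\theta+\omega$ and $\wt U=\wt\theta+\wt\omega$, and both are strictly increasing in price. If $\Delta\lambda$ were zero, $U$ would be unchanged by $\tau$ and hence constant. So $\Delta\lambda\neq0$.

Put $\kappa:=\Delta\wt\lambda/\Delta\lambda$. Then $\wt\theta=\kappa\theta$, and $\wt U-\kappa U$ is unchanged by $\tau$, so it is constant on $I$. Since both functions increase on $I_1$, $\kappa>0$. The conduct-only prices in $I$ solve $U(P^\circ)=U(P(1))-\theta$. This is equivalent to $\wt U(P^\circ)=\wt U(P(1))-\wt\theta$, which proves (ii).

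(iii) We claim that identification fails if and only if there is $(a_1,a_2,a_3)\neq0$ such that
\begin{equation}\label{eq:rel}
a_1p+a_2q+a_3m\quad\text{is constant along each demand curve.}
\end{equation}
By the proof of (ii), the function
\[
\wt U-\kappa U=(1-\kappa)p-(\wt\gamma-\kappa\gamma)q-(\wt\lambda_1-\kappa\lambda_1)m
\]
is constant along each curve. If its three coefficients vanish, the two parameter vectors coincide. So a failure of identification implies \eqref{eq:rel}.

Conversely, suppose the expression in \eqref{eq:rel} equals $v(\xi)$, which is then smooth. For small $\epsilon\neq0$, keep the same demand and set
\[
(\wt\lambda_r,\ \wt\gamma,\ \wt\theta,\ \wt\omega):=\frac{1}{1+\epsilon a_1}\bigl(\lambda_r-\epsilon a_3,\ \gamma-\epsilon a_2,\ \theta,\ \omega+\epsilon v(\xi)\bigr).
\]
Every market satisfies \eqref{eq:one} with the same two outcomes as before, so the data are unchanged. Markups and pass-through remain positive. The parameters differ: $\Delta\wt\lambda\neq\Delta\lambda$ if $a_1\neq0$, and otherwise $\gamma$ or $\lambda_r$ changes. This proves the claim.

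Finally, write inverse demand as $p(q)$, so that $m=-qp'(q)$. If $a_3=0$, then \eqref{eq:rel} makes demand linear, which is one of the listed forms. If $a_3\neq0$, it reads
\[
qp'(q)=\sigma p+\eta q+c(\xi),
\]
with $\sigma=a_1/a_3$ and $\eta=a_2/a_3$ common to all curves. The solutions have the first listed form if $\sigma\notin\{0,1\}$, with $\delta=\eta/(1-\sigma)$. They have the second if $\sigma=0$ and the third if $\sigma=1$, with $\delta=\eta$. Conversely, each listed form solves an equation of this kind and so satisfies \eqref{eq:rel}.
\end{proof}

\end{document}
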